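# ON THE MINIMAX RISK OF ESTIMATING THE DISTANCE TO MONOTONICITY/CONVEXITY

Claude

*Autonomous unpublished manuscript*

A signal of Hölder smoothness $\beta$ is observed in white noise of level $n^{-1/2}$. Juditsky and Nemirovski proved that the plug-in estimate of its $L_r$-distance to the cone of monotone or convex functions is optimal up to a logarithmic factor, and asked whether it can be improved at all. We show that for $r=2$ the minimax risk has the exact order $n^{-\beta/(2\beta+1)}(\ln n)^{-(\beta+1)/(2\beta+1)}$. For every $1\le r<\infty$, this is also the exact resolution of tests which must tolerate a small fixed fraction of the deviation they detect.

For every $1<r<\infty$ we improve on the plug-in estimate by a power of $\ln n$. We also prove that the best possible power is of order $1/r$ as $r\to\infty$.

*Key words and phrases.* Shape constraints, tolerant testing, nonsmooth functionals, spline projections, minimax risk.

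## 1. Introduction

Suppose that we observe
$$dX(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le 1,\tag{1}$$
where $W$ is a Wiener process. The signal lies in the Hölder ball $\Sigma=\Sigma_\rho(\beta,L)$, $\rho\ge 2L$. With $d=\lceil\beta\rceil$, this means that $|f|\le\rho$ and
$$|f^{(d-1)}(t)-f^{(d-1)}(t')|\le 2L|t-t'|^{\beta-d+1}.$$
Let $\mathcal M_q$ be the uniform closure of the smooth functions $g$ with $g^{(q)}\le0$, and let
$$\Phi_r[f]=\inf\{\|f-g\|_r: g\in\mathcal M_q\},\qquad 1\le r<\infty .$$
We assume throughout that $1\le q\le\beta$. The cases $q=1,2$ give the nonincreasing and the concave functions. We study two problems.

(I) Estimate $\Phi_r[f]$. The minimax risk is
$$\mathcal R^*_{\rm est}(n)=\inf_{\widehat\Phi}\sup_{f\in\Sigma}E|\widehat\Phi-\Phi_r[f]|.$$

(II) Given $\Lambda>1$, decide between
$$H_0:\ \Phi_r[f]\le\varepsilon/\Lambda\qquad\text{and}\qquad H_1:\ \Phi_r[f]\ge\varepsilon .$$
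The pair is *testable* if, for some test, the two maximal error probabilities over $\Sigma$ add up to at most $1/8$.

The signal can be recovered in $L_r$ at the rate
$$\mathcal R(n)=L^{1/(2\beta+1)}n^{-\beta/(2\beta+1)},$$
and plugging in gives the same rate in (I) and (II). The main theorem of Juditsky and Nemirovski [7] says that at most a logarithmic factor can be gained, even when $\Lambda=\infty$. With the exponent obtained in their proof, it yields
$$c\,\mathcal R(n)(\ln n)^{-(5\beta+2)/(2\beta+1)}\le\mathcal R^*_{\rm est}(n)\le C\,\mathcal R(n),\tag{2}$$
and the same bounds for the resolution in (II). For monotone and concave functions they leave open whether $\mathcal R^*_{\rm est}(n)=o(\mathcal R(n))$.

We show that neither side of (2) is sharp for $1<r<\infty$. Put
$$\varphi(n)=\mathcal R(n)(\ln n)^{-(\beta+1)/(2\beta+1)}.\tag{3}$$
For $r=2$ and every $q$ we prove that $\mathcal R^*_{\rm est}(n)\asymp\varphi(n)$. For every $r$ and $q$, the resolution in (II) is of order $\varphi(n)$ as soon as $\Lambda$ exceeds a constant. For every $1<r<\infty$, the risk $\mathcal R^*_{\rm est}(n)$ is smaller than $\mathcal R(n)$ by a power of $\ln n$. This power necessarily depends on $r$: for $r\ge4$,
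$$c\,\mathcal R(n)(\ln n)^{-7/r}\le\mathcal R^*_{\rm est}(n)\le C\,\mathcal R(n)(\ln n)^{-1/(60r)}.\tag{4}$$

These results should be compared with the following earlier work.

1. Logarithmic gains are known for integral functionals. Lepski, Nemirovski and Spokoiny [10] obtained one for $\|f\|_1$, using polynomial approximation for the upper bound and priors with matching moments for the lower bound; see also Cai and Low [3]. For the cone of nonpositive functions the distance is $\|f_+\|_r$, and the proof of Theorem 2 in [7] gives the risk $O((n\ln n)^{-\beta/(2\beta+1)})$ for every $r$. Han, Jiao and Mukherjee [5] showed that this is the exact rate for non-even norms over Nikolskii–Besov balls, which are larger than Hölder balls. We use the same two basic tools. For $q\ge1$, however, $\Phi_r^r$ is not an integral functional: the nearest point of the cone depends on the signal at all scales. Relation (4) shows that this affects the rate.

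2. Problem (II) is a tolerant testing problem. When the cone is replaced by a single point, it was studied by Ingster [6] and by Kania, Manole, Wasserman and Balakrishnan [8]. Exact convex null hypotheses in $\mathbb R^N$ are treated in [2]. With noiseless access to a function, its distance to monotonicity can be approximated by sampling [1, 12]; we borrow this point of view in Section 6. We know of no earlier improvement of (2).

Some questions are not settled here. We do not find the exact order of $\mathcal R^*_{\rm est}(n)$ for $r\ne2$. For $r=1$ we solve (II) with large $\Lambda$, but do not improve the upper bound in (I). We do not treat the case $\Lambda=\infty$.

Section 2 states the lower bounds. Section 3 states the upper bounds and describes the main estimate. Sections 4–6 contain the proofs. Unless indicated otherwise, $c,C,c_i,C_i$ are positive constants depending only on $\beta,q,r$, and $n$ is large enough in terms of all fixed parameters. We write $m=\lceil\ln n\rceil$, $\varphi=\varphi(n)$ and $r'=r/(r-1)$.

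## 2. Lower bounds

**THEOREM 1.** *Let $1\le q\le\beta$ and $1\le r<\infty$.*

(a) *For every $\Lambda>1$ there is $c_\Lambda=c(\beta,q,r,\Lambda)>0$ such that, for all large $n$ and all $0<\varepsilon\le c_\Lambda\varphi(n)$, the hypotheses in* (II) *are not testable. Moreover, $\mathcal R^*_{\rm est}(n)\ge c\,\varphi(n)$.*

(b) *If $r\ge4$, then for all large $n$*
$$\mathcal R^*_{\rm est}(n)\ge c\,\mathcal R(n)(\ln n)^{-3/r-3/(r-1)}.$$

**REMARK.** For $r\ge13$ we have $3/r+3/(r-1)<1/2$. In this range the rate $\varphi(n)$ is unattainable in (I), whatever $\beta$ is. For $r\ge19$ the sum is below $1/3$, so (I) is strictly harder than for the cone of nonpositive functions.

## 3. Distance to the cones of monotone and concave functions

**THEOREM 2.** *Let $1\le q\le\beta$ and $1\le r<\infty$. There are a constant $\Lambda_0=\Lambda_0(q,r)\ge1$, with $\Lambda_0(q,2)=1$, and estimates $\widehat\Phi_n$ such that for all large $n$*
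$$\sup_{f\in\Sigma}E\operatorname{dist}\big(\widehat\Phi_n,\ [\Phi_r[f],\Lambda_0\Phi_r[f]]\big)\le C\varphi(n).$$

**COROLLARY.** (a) *If $r=2$, then $c\,\varphi(n)\le\mathcal R^*_{\rm est}(n)\le C\varphi(n)$.*

(b) *Let $1\le r<\infty$ and $\Lambda>\Lambda_0$. The hypotheses in* (II) *are testable for $\varepsilon\ge C_\Lambda\varphi(n)$ and are not testable for $\varepsilon\le c_\Lambda\varphi(n)$.*

For the test in (b), compare $\widehat\Phi_n$ with the midpoint of $[\Lambda_0\varepsilon/\Lambda,\varepsilon]$ and apply Markov's inequality. The remaining assertions are immediate from Theorems 1 and 2.

**THEOREM 3.** *Let $1\le q\le\beta$ and $1<r<\infty$. For all large $n$,*
$$\mathcal R^*_{\rm est}(n)\le C\,\mathcal R(n)(\ln n)^{-\min(r-1,1)/(60r)}.$$

The estimate of Theorem 2 rests on two ideas.

1. A Gaussian observation can imitate a more accurate one in expectation, at the price of a large variance. Put $p=\max(r,6)$ and let $Y\sim N(\theta,\sigma^2)$. A *substitute* for $Y$ of *accuracy* $\delta$ and *cost* $\kappa$ is a signed kernel $\mathsf K(y,dz)$, not depending on $\theta$, such that $Q=E\,\mathsf K(Y,\cdot)$ is a probability measure and
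$$\int|z-\theta|^p\,Q(dz)\le(C\delta)^p,\qquad E\|\mathsf K(Y,\cdot)\|^2\le e^{\kappa}.\tag{5}$$
Here $\|\cdot\|$ is the total variation norm. Costs add over independent observations.

2. The least squares residual at a point $t$ is stable under errors in the wavelet coefficients of $f$, even when these errors grow with the distance from $t$. Accuracy $\varphi$ at one point can therefore be obtained at a total cost which is a small multiple of $\ln n$. Integration over $t$ then removes the variance.

It is convenient to discretize the cone. For a dyadic grid $\{x_i\}\subset(0,1)$, let $\mathcal C$ consist of the splines
$$g(t)=P(t)-\sum_i\gamma_i(t-x_i)_+^{q-1},\qquad\deg P<q,\quad\gamma_i\ge0,\tag{6}$$
where $(t-x)_+^0=1_{t>x}$. The *knots* of $g$ are the $x_i$ with $\gamma_i>0$. By mollification, $\mathcal C$ lies in the $L_r$-closure of $\mathcal M_q$. By Taylor's formula, the distance from $f$ to $\mathcal C$ tends to $\Phi_r[f]$ as the grid is refined. These distances are 1-Lipschitz and $\Sigma$ is precompact, so the convergence is uniform on $\Sigma$. We fix a grid for which the error is at most $1/n$, and denote by $\Pi$ the $L_2$-projection onto $\mathcal C$.

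Adding and subtracting an independent copy of the noise splits (1) into independent observations $X'$ and $X''$, each with $n/2$ in place of $n$. Our losses are convex, so all auxiliary randomization can be removed at the end by averaging.

**ALGORITHM 1.**

*Step 1.* For each dyadic interval $I$, consider the functions supported on $I$ which are polynomials of degree $<d$ on each half of $I$ and are orthogonal to all polynomials of degree $<d$. Take an orthogonal basis of this $d$-dimensional space. For $I=[0,1]$, add an orthogonal basis of the polynomials of degree $<d$. Denote the resulting functions by $\phi_\lambda$ and their intervals by $I_\lambda$. Normalize by $\|\phi_\lambda\|_2^2=|I_\lambda|$, so that $|\phi_\lambda|\le C$.

We have $f=\sum\theta_\lambda\phi_\lambda$, and $X',X''$ provide independent variables
$$Y'_\lambda,\ Y''_\lambda\sim N(\theta_\lambda,\sigma_\lambda^2),\qquad\sigma_\lambda^2=2/(n|I_\lambda|).$$
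Set
$$h=\big(m/(L^2n)\big)^{1/(2\beta+1)},\qquad\ell_\lambda=|I_\lambda|/h,\qquad\widehat f=\sum_{\ell_\lambda>1}Y'_\lambda\phi_\lambda .$$
Put $a_\lambda=CL|I_\lambda|^\beta$ if $\ell_\lambda\le1$, and $a_\lambda=\infty$ otherwise. By Taylor's formula, $C$ can be chosen so that $|\theta_\lambda|\le a_\lambda$ on $\Sigma$.

*Step 2.* Let $B\ge1$ be a large constant. For each non-dyadic $t$, define
$$k_\lambda=1+\frac{\operatorname{dist}(t,I_\lambda)}{|I_\lambda|},\qquad\delta_\lambda=B\varphi\,\min(\ell_\lambda,\ell_\lambda^{-1})^{1/8}\,k_\lambda^{4/5},\tag{7}$$
and let $S_t=\{\lambda:\delta_\lambda<\min(a_\lambda,\sigma_\lambda)\}$. For $\lambda\in S_t$, take a substitute $\mathsf K_{t,\lambda}$ for $Y''_\lambda$ of accuracy $\delta_\lambda$ from Lemma 4 below. Use part (a) of the lemma if $\ell_\lambda>1$, and part (b) otherwise.

*Step 3.* Given $z\in\mathbb R^{S_t}$, extend it to $\lambda\notin S_t$ by putting $z_\lambda=0$ if $a_\lambda\le\delta_\lambda$, and $z_\lambda=Y'_\lambda$ otherwise. The sum $f_z=\sum z_\lambda\phi_\lambda$ is finite. Put $\widehat R_t=|\widehat f(t)-\Pi\widehat f(t)|$, and let $F_t(z)$ be $|f_z(t)-\Pi f_z(t)|$ truncated to the interval $[\widehat R_t-m^2\varphi,\widehat R_t+m^2\varphi]$.

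*Step 4.* With $\omega=t$ and $\mathsf P$ the Lebesgue measure on $[0,1]$, let $\widehat\Phi_n$ be
$$\widehat\Gamma=\bigg(\int\Big[F_\omega(0)^r+\int\big(F_\omega(z)^r-F_\omega(0)^r\big)\prod_{\lambda\in S_\omega}\mathsf K_{\omega,\lambda}(Y''_\lambda,dz_\lambda)\Big]\mathsf P(d\omega)\bigg)_+^{1/r}.\tag{8}$$

## 4. Proof of Theorem 1

In each part we construct two priors on $\Sigma$ whose observation laws merge in total variation. With probability tending to one, $\Phi_r$ is at most some $a$ under one prior and at least $a+\Delta$ under the other. These two hypotheses are then not testable, and thresholding an estimate at $a+\Delta/2$ shows that $\mathcal R^*_{\rm est}(n)\ge\Delta/5$ for large $n$.

In (a), as in [7], bumps of one sign keep the signal in the cone while bumps of the other sign do not. In (b), rare bumps on a long polynomial stretch of the signal pull the nearest point of the cone jointly, so the distance depends nonlinearly on their number.

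### 4.1. Two lemmas

The priors come from divided differences. The quadratically spaced nodes in (b) are in the spirit of Špalek's dual polynomial [15].

**LEMMA 1.** *In each of the following cases there are probability measures $\mu_0,\mu_1$ with equal moments up to order $2m$ and with the stated properties. The constants depend only on $r$.*

(a) *Let $l=\lceil r\rceil+1$ and $0<s\le1/(2l)$. The measures are supported on $[-m,m]$, and*
$$\int x_+^r\,d\mu_0\le Cs^{l+1},\qquad\int x_+^r\,d\mu_1\ge cs^r.$$

(b) *Let $r\ge4$ and $T\ge2$. The measures are supported on $[0,16T^2m^2]$, and*
$$\int x^{r'}d\mu_0\le C,\qquad\int x^{r'}d\mu_1\ge cT^{r'-1}.$$

**PROOF.** Let $P$ be a polynomial with simple real zeros. The measure $\nu$ giving each zero $x$ the weight $1/P'(x)$ annihilates the polynomials of degree at most $\deg P-2$. Its positive and negative parts thus have equal mass, and we normalize them to obtain $\mu_0,\mu_1$.

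Let $W_k(x)=\prod_{j=1}^k(1-x^2/j^2)$. For $|x|\le1/2$, Euler's product for the sine gives $1/2\le W_k(x)\le1$. For $1\le j\le k$,
$$|W_k'(\pm j)|=\frac{(k-j)!\,(k+j)!}{j\,(k!)^2}\ge\frac1j .$$

(a) Take $P(x)=W_m(x)\prod_{i=-l}^{1}(x-is)$. Then $|\nu\{is\}|\asymp s^{-l-1}$ for $-l\le i\le 1$, and $|\nu\{\pm j\}|\le2^{l+2}j^{-l-1}$. The total mass of $|\nu|$ is therefore of order $s^{-l-1}$. Let $\mu_1$ be the part charging the point $s$, so that $\mu_1\{s\}\ge c$. The only positive points charged by $\mu_0$ are integers, and $\sum j^{r-l-1}<\infty$. Both bounds follow.

(b) Take $P(x)=x(x-1)(x-T)W_{2m}(\sqrt x/(2T))$. Then
$$|\nu\{0\}|\asymp|\nu\{1\}|\asymp T^{-1},\qquad|\nu\{T\}|\asymp T^{-2}.$$
At $x_j=4T^2j^2$, the cubic factor is at least $x_j^3/2$, and the derivative of the last factor has modulus at least $1/(2x_j)$. Thus $|\nu\{x_j\}|\le4x_j^{-2}$, and the total mass is of order $T^{-1}$. Let $\mu_1$ be the part charging $T$, so that $\mu_1\{T\}\ge c/T$. Since $r'\le4/3$,
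$$\int x^{r'}d\mu_0\le1+CT\sum_jx_j^{r'-2}\le C.\qquad\square$$

**LEMMA 2.** *Let $v$ be a smooth function with $v^{(q)}\le0$, or a spline* (6)*, on an interval $J$. On the middle third of $J$, both $\sup|v|$ and the variation of $v$ are at most $C|J|^{-1/r}\|v\|_{L_r(J)}$.*

**PROOF.** By scaling, let $J=[0,3]$. The distribution $\mu=-v^{(q)}$ is a nonnegative measure. Testing it against a fixed nonnegative function in $C_c^\infty(0,3)$ which equals 1 on $[1,2]$ gives $\mu[1,2]\le C\|v\|_r$. On $[1,2]$, Taylor's formula writes $v$ as a polynomial of degree $<q$ plus a remainder whose supremum and variation are at most $\mu[1,2]$. The polynomial then has $L_r[1,2]$-norm at most $C\|v\|_r$. Equivalence of norms on these polynomials completes the proof. $\square$

### 4.2. The family of signals

Fix a nonzero $D\in C_c^\infty(0,1)$ with $0\le D\le1$. A nonnegative $b\in C_c^\infty(0,1)$, an integer $N$ and a set $\mathcal I\subset\{0,\dots,N-1\}$ will be specified below. Let $G$ vanish on $(-\infty,0]$ and satisfy $G^{(q)}=-\sum_{i\in\mathcal I}b(\cdot-i)$. In this section $h=1/N$. For $\theta\in[-1,1]^N$, put
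$$H_\theta=G+\sum_{i=0}^{N-1}\theta_iD(\cdot-i),\qquad f_\theta(t)=c_*Lh^\beta H_\theta(t/h).\tag{9}$$

For $q\le j\le d$ we have $|f_\theta^{(j)}|\le Cc_*Lh^{\beta-j}$. For small $c_*$ this gives the Hölder condition: use $j=d$ if $\beta$ is an integer, and $j=d-1,d$ otherwise. All derivatives vanish at 0, so also $|f_\theta|\le\sup|f_\theta^{(q)}|\le\rho$. Hence $f_\theta\in\Sigma$.

Correlating (1) with the bumps gives the independent sufficient statistics
$$Y_i\sim N(\alpha\theta_i,1),\qquad\alpha=c_*\|D\|_2L\sqrt n\,h^{\beta+1/2}.$$
We shall have $N\le\sqrt n$, so that $N2^{-m}\to0$. We shall also use the following consequence of $j!\ge(j/e)^j$:
$$\sum_{j>2m}\frac{4y^j}{j!}\le4^{1-m},\qquad0\le y\le m/e.\tag{10}$$

### 4.3. Proof of (a)

There is a closed interval on which $D^{(q)}>0$. Choose $b$ to vanish on this interval and to satisfy $b\ge-D^{(q)}$ everywhere. Let $\mathcal I$ contain all indices.

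If $\theta\le0$, then $f_\theta\in\mathcal M_q$. On the other hand, fix a nonzero smooth $\chi\ge0$ supported in the interval just chosen. Whenever $g^{(q)}\le0$,
$$\int(H_\theta-g)(-1)^q\chi^{(q)}(\cdot-i)\ge\theta_i\int D^{(q)}\chi .$$
Comparing $f_\theta$ with $f_{\min(\theta,0)}$, and applying Hölder's inequality in each cell, we obtain
$$\Phi_r[f_\theta]\asymp Lh^\beta\Big(\frac1N\sum_i(\theta_i)_+^r\Big)^{1/r}.\tag{11}$$

Let $N$ be the least integer with $\alpha^2\le m/e$. Then $Lh^\beta\asymp m\varphi$. For $0<v\le1$, put $\theta_i=vx_i/m$, where the $x_i$ are independent and all have law $\mu_0$, or all have law $\mu_1$, from Lemma 1(a).

The likelihood ratio of $N(u,1)$ to $N(0,1)$ is $\sum_ju^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The first $2m$ moments of the priors agree. So the squared $L_1$-distance between the two laws of $Y_i$ is at most the sum (10) with $y=\alpha^2$. The joint laws are within $N2^{1-m}\to0$.

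The variance of $N^{-1}\sum(x_i)_+^r$ is at most $m^{2r}/N\to0$. By (11), with probability tending to one uniformly in $v$,
$$\Phi_r\le C_1vs^{(l+1)/r}\varphi\ \text{ under }\mu_0,\qquad\Phi_r\ge c_1vs\,\varphi\ \text{ under }\mu_1 .$$
Since $l+1>r$, we can fix $s$ so that the second bound is at least $\Lambda$ times the first. Taking $v=\varepsilon/(c_1s\varphi)$ proves non-testability with $c_\Lambda=c_1s$. Taking $\Lambda=2$ and $v=1$ proves the bound on $\mathcal R^*_{\rm est}(n)$. $\square$

### 4.4. Proof of (b)

Let $N=J(3K+1)$, and divide the cells into $J$ consecutive periods. Each period consists of one separating cell followed by $3K$ ordinary cells. Let $\mathcal I$ index the separating cells, and choose $b\ge1$ on $[1/4,3/4]$. We take $\theta_i\in\{0,1\}$, with $\theta_i=0$ outside the middle $K$ ordinary cells of each period. Let $k_j$ be the number of bumps in period $j$, and let
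$$V=\inf_{g^{(q)}\le0}\int_0^N|H_\theta-g|^r.$$

*Step 1.* We claim that
$$c_2K^{1-r'}\sum_jk_j^{r'}\le\|D\|_r^r\sum_jk_j-V\le C_2K^{1-r'}\sum_jk_j^{r'}.\tag{12}$$

On the ordinary cells of a period, $G$ is a polynomial of degree $<q$. Lemma 2 therefore applies there to $v=g-G$, for any smooth competitor $g$. If $y$ is the supremum of $|v|$ on the middle $K$ cells, the integral of $|v|^r$ over the $3K$ cells is at least $cKy^r$. For $r\ge2$ and $u\ge0$,
$$|u-v|^r\ge u^r-ru^{r-1}v+c|v|^r.$$
So period $j$ contributes at least $\|D\|_r^rk_j-rk_jy+cKy^r$. Minimizing over $y$ gives the right inequality in (12).

For the left inequality, put $y_j=c_0(k_j/K)^{r'-1}\le c_0$ and $y_0=0$. Let $v$ equal $y_j$ on the ordinary cells of period $j$. In the middle half of the preceding separating cell, let it pass from $y_{j-1}$ to $y_j$ along a fixed smooth monotone profile, and keep it locally constant elsewhere. For small $c_0$ we have $(G+v)^{(q)}\le0$, and $\int_0^1|D-y|^r\le\|D\|_r^r-cy$ for $0\le y\le c_0$. Hence
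$$V\le\sum_j\big(\|D\|_r^rk_j-ck_jy_j+(3K+2)y_j^r\big)\le\sum_j\big(\|D\|_r^rk_j-(cc_0-5c_0^r)K^{1-r'}k_j^{r'}\big).$$
A small $c_0$ proves the claim.

*Step 2.* Take $\mu_0,\mu_1$ from Lemma 1(b), with a constant $T$ to be fixed in Step 3. Put
$$\bar x=16T^2m^2,\qquad K=\lceil e\bar x^2/m\rceil\asymp m^3.$$
Let $J$ be the least integer with $\alpha^2\le\ln2$, so that $Lh^\beta\asymp\mathcal R(n)$. Independently for each period, draw $x$ from $\mu_0$ under the first prior and from $\mu_1$ under the second. Given $x$, place a bump in each of the middle $K$ cells independently with probability $x/K$.

Given $x$, the likelihood ratio of these $K$ observations to pure noise is
$$\prod_{i=1}^K(1+xZ_i/K)=\sum_j(x/K)^je_j(Z),\qquad Z_i=e^{\alpha Y_i-\alpha^2/2}-1,$$
where the $e_j$ are the elementary symmetric polynomials. Under pure noise the $Z_i$ are independent and centered, with $EZ_i^2\le1$. So the $e_j(Z)$ are orthogonal and $Ee_j(Z)^2\le K^j/j!$. The squared $L_1$-distance between the two mixtures is thus at most the sum (10) with $y=\bar x^2/K$. Again the joint laws merge.

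*Step 3.* Under both priors $Ek_j$ has the same value, which is at most $C$. By Jensen's inequality,
$$x^{r'}\le E[k_j^{r'}\mid x]\le(x^2+x)^{r'/2}\le2x^{r'}+1 .$$
By Lemma 1(b), we can fix $T$ so that $c_2E_1k_j^{r'}-C_2E_0k_j^{r'}\ge3$, where $E_i$ refers to $\mu_i$.

Since $k_j\le K\asymp m^3$ and $J$ grows as a power of $n$, the averages of $k_j$ and $k_j^{r'}$ differ from their means by $o(K^{-1})$ in probability. By (12), there is a number $a\le C$ such that, with probability tending to one,
$$V/J\ge a\ \text{ under }\mu_0,\qquad V/J\le a-K^{1-r'}\ \text{ under }\mu_1.$$
Finally, $\Phi_r[f_\theta]=c_*Lh^\beta(3K+1)^{-1/r}(V/J)^{1/r}$. The values of $\Phi_r$ are therefore separated by at least $c\,\mathcal R(n)K^{-1/r-1/(r-1)}$, which is the asserted bound. $\square$

## 5. Proof of Theorem 2

### 5.1. Stability of the projection

We use Lemma 2.1 of Passenbrunner and Shadrin [13], which builds on Shadrin's proof of de Boor's conjecture [14]. Let $I_1,I_2,\dots$ be the successive intervals of an arbitrary finite partition of $[0,1]$. Let $\mathsf G(t,x)$ be the kernel of the orthogonal projector onto the splines of degree $<q$ with simple knots at the partition points. Then
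$$|\mathsf G(t,x)|\le C\vartheta^{|i-j|}/|I_{ij}|,\qquad t\in I_i,\ x\in I_j,\tag{13}$$
where $I_{ij}$ is the convex hull of $I_i\cup I_j$, and $C$ and $\vartheta<1$ depend only on $q$.

Lebair and Shen [9] combined Shadrin's theorem with the piecewise linearity of constrained splines to get a Lipschitz bound in the uniform norm. We follow that route, but need a pointwise bound which retains cancellation.

**LEMMA 3.** *For bounded $f,e$ and for $t$ off the grid,*
$$|\Pi(f+e)(t)-\Pi f(t)|\le Ce^*(t),\qquad e^*(t)=\sup_{x\ne t}\Big|\frac1{x-t}\int_t^xe\Big|.$$
*Moreover, $\|\Pi(f+e)-\Pi f\|_r\le C\|e\|_r$. The constants depend only on $q$.*

**PROOF.** We first prove both bounds for a linear spline projector $P$. Let $t\in I_i$. On $I_j$, the primitive $\int_t^xe$ is bounded by $|I_{ij}|e^*(t)$. The function $\mathsf G(t,\cdot)$ is a polynomial of degree $<q$ there, so its variation is at most $2q$ times its supremum. Integration by parts and (13) give
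$$\Big|\int_{I_j}\mathsf G(t,x)e(x)\,dx\Big|\le C\vartheta^{|i-j|}e^*(t).$$
Summing over $j$, we get $|Pe(t)|\le Ce^*(t)$. Also, $\mathsf G$ is symmetric and $\int|\mathsf G(t,x)|\,dx\le C$, so $\|Pe\|_r\le C\|e\|_r$ by Schur's test.

Now let $S$ be the set of knots of $\Pi v$. Any spline with knots in $S$, multiplied by a small number of either sign, can be added to $\Pi v$ without leaving $\mathcal C$. Thus $\Pi v=P_Sv$, where $P_S$ is the corresponding linear projector.

The path $u\mapsto\Pi(f+ue)$, $0\le u\le1$, is continuous in a finite-dimensional space. At each $u$ it agrees with one of the finitely many affine paths $P_Sf+uP_Se$. It is therefore piecewise affine, with derivatives of the form $P_Se$. Integration over $u$ gives both assertions. $\square$

Put $\Psi[f]=\|f-\Pi f\|_r$. For $g\in\mathcal C$, the lemma gives
$$\Psi[f]\le\|f-g\|_r+\|\Pi g-\Pi f\|_r\le\Lambda_0\|f-g\|_r.$$
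When $r=2$, we have $\Psi[f]\le\|f-g\|_2$ by definition, so we may take $\Lambda_0=1$. Hence
$$\Phi_r[f]\le\Psi[f]\le\Lambda_0(\Phi_r[f]+1/n),\qquad f\in\Sigma,$$
and it suffices to prove that $E|\widehat\Phi_n-\Psi[f]|\le C\varphi$.

### 5.2. Substitutes

Part (a) of the next lemma uses a deconvolution kernel [16]. Part (b) combines Jackson's operator with the unbiased estimates of powers used in [3, 10].

**LEMMA 4.** *Let $Y\sim N(\theta,\sigma^2)$ and $0<\delta\le\sigma$.*

(a) *There is a substitute of accuracy $\delta$ and cost $C\sigma^2/\delta^2$.*

(b) *If it is known that $|\theta|\le a$, where $a\ge\delta$, there is a substitute of accuracy $\delta$ and cost $C(a\sigma/\delta^2)^{2/3}$.*

**PROOF.** (a) Fix a Schwartz probability density $\zeta$ whose Fourier transform $\mathcal F\zeta$ is supported in $[-1,1]$. Define $\zeta^\sharp$ by
$$\mathcal F\zeta^\sharp(u)=\mathcal F\zeta(u)\exp\{\sigma^2u^2/(2\delta^2)\},$$
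and put $\mathsf K(y,dz)=\delta^{-1}\zeta^\sharp((z-y)/\delta)\,dz$. Then $Q$ has density $\delta^{-1}\zeta((z-\theta)/\delta)$, and
$$\|\zeta^\sharp\|_1\le C\big(\|\mathcal F\zeta^\sharp\|_2+\|(\mathcal F\zeta^\sharp)'\|_2\big)\le e^{C\sigma^2/\delta^2}.$$

(b) Put $v=\sigma^2/(a\delta)$. The required cost is $C(a/\delta)v^{1/3}$, while (a) gives $C(a/\delta)v$. So we may assume $v>1$.

Let $J=\lceil a/\delta\rceil$, and let $\xi$ have the Jackson density on $[-\pi,\pi]$, proportional to
$$\big(\sin(Jx/2)/\sin(x/2)\big)^{2\lceil p\rceil}.$$
This is an even trigonometric polynomial of degree at most $J_1=\lceil p\rceil J$, and $E|\xi|^p\le CJ^{-p}$ [4, Chapter 7]. Let $Q$ be the law of $a\cos(\arccos(\theta/a)+\xi)$. It satisfies the first inequality in (5).

Expanding the density of $\xi$ in cosines gives
$$Q=\sum_{j\le J_1}T_j(\theta/a)\,\nu_j.$$
Here the $T_j$ are the Chebyshev polynomials, and the signed measures $\nu_j$ do not depend on $\theta$ and satisfy $\|\nu_j\|\le2$.

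To obtain $\mathsf K(Y,\cdot)$, replace each power $\theta^j$ in this expression by $E[(Y+i\sigma Z)^j\mid Y]$, where $Z$ is an independent standard normal variable. This statistic is real and unbiased for $\theta^j$. By Jensen's and Minkowski's inequalities its $L_2$-norm is at most $(a+\sigma\sqrt{2j})^j$. The absolute values of the coefficients of $T_j$ add up to at most $3^j$. Hence
$$\big(E\|\mathsf K(Y,\cdot)\|^2\big)^{1/2}\le2(J_1+1)3^{J_1}\big(1+\sigma\sqrt{2J_1}/a\big)^{J_1}.$$
Since $\sigma\sqrt{J_1}/a\le C\sqrt v$, the cost is at most $C(a/\delta)(1+\ln v)\le C(a/\delta)v^{1/3}$. $\square$

The next lemma controls the random error of (8). It will be used again in Section 6.

**LEMMA 5.** *Let $\omega$ have law $\mathsf P$. For each $\omega$, let $S_\omega$ be a finite set of indices of independent observations $Y''_\lambda$, with substitutes of total cost at most $\kappa$. Let $Q_\omega$ be the product of their mean measures, and let $F_\omega:\mathbb R^{S_\omega}\to[0,\infty)$ have oscillation at most $A$. Suppose that*
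$$\Gamma=\Big(\iint F_\omega^r\,dQ_\omega\,\mathsf P(d\omega)\Big)^{1/r}<\infty,\qquad(\mathsf P\otimes\mathsf P)\{S_\omega\cap S_{\omega'}\ne\emptyset\}\le\varpi,$$
*and that $0<\tau:=e^{\kappa/2}\varpi^{1/(2r)}\le1$. Then the statistic* (8) *satisfies $E|\widehat\Gamma-\Gamma|\le CA\tau^{1/r}$.*

**PROOF.** Let $V_\omega$ be the expression in square brackets in (8), and let $V=\int V_\omega\,d\mathsf P$. By independence, $EV=\Gamma^r$ and
$$\operatorname{Var}V_\omega\le e^\kappa b_\omega^2,\qquad b_\omega=rA(F_\omega(0)+A)^{r-1}.$$
The $L_{r'}(\mathsf P)$-norm of $b_\omega$ is at most $b=rA(\Gamma+2A)^{r-1}$.

Split the integral defining $V$ according to whether $b_\omega\le b\varpi^{-1/(2r')}$. The variables $V_\omega$ and $V_{\omega'}$ are independent when their index sets are disjoint. So the part where the inequality holds has variance at most $\varpi e^\kappa b^2\varpi^{-1/r'}=\tau^2b^2$. The other part is empty if $r=1$. If $r>1$, its mean absolute deviation is at most
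$$e^{\kappa/2}\int b_\omega1\{b_\omega>b\varpi^{-1/(2r')}\}\,d\mathsf P\le\tau b .$$
Thus $E|V-\Gamma^r|\le2\tau b$. If $\Gamma\ge A$, conclude by $|\widehat\Gamma-\Gamma|\le\Gamma^{1-r}|V-\Gamma^r|$. Otherwise use $|\widehat\Gamma-\Gamma|\le|V-\Gamma^r|^{1/r}$. $\square$

### 5.3. Completion of the proof

Let $\Gamma$ be the quantity of Lemma 5 for Algorithm 1. It depends on $X'$.

*Step 1: accuracy.* Fix $t$, let $z\sim Q_t$ be independent of $X'$, and extend $z$ as in Step 3 of the algorithm. In all three cases $(E|z_\lambda-\theta_\lambda|^p)^{1/p}\le C\delta_\lambda$.

The integral $\int_t^x\phi_\lambda$ vanishes unless $I_\lambda$ contains $t$ or $x$. If it does contain one of them, the integral has modulus at most
$$C\min(|I_\lambda|,|x-t|)\le C|x-t|/k_\lambda.$$
For $e=f_z-f$ we therefore have
$$|e(t)|+e^*(t)\le C\sum_{j\ge0}\ \max_{|I_\lambda|=2^{-j}}\frac{|z_\lambda-\theta_\lambda|}{k_\lambda}.$$
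At a fixed level, only a bounded number of the $k_\lambda$ fall in any unit interval, and $\sum_k k^{-p/5}<\infty$. Bounding each maximum by the $\ell_p$-norm and using (7), we get
$$\big(E(|e(t)|+e^*(t))^p\big)^{1/p}\le CB\varphi\sum_{j\ge0}\min(2^jh,2^{-j}/h)^{1/8}\le CB\varphi.\tag{14}$$

Put $R_t=|f(t)-\Pi f(t)|$. Truncation is 1-Lipschitz, and it moves $R_t$ by at most $|\widehat R_t-R_t|^2/(m^2\varphi)$. By Lemma 3,
$$|F_t(z)-R_t|\le C\big(|e(t)|+e^*(t)\big)+C\|\widehat f-f\|_\infty^2/(m^2\varphi).$$
The usual bound on a maximum of $O(1/h)$ Gaussian variables gives
$$\big(E\|\widehat f-f\|_\infty^{2r}\big)^{1/(2r)}\le C\big(Lh^\beta+\sqrt{m/(nh)}\big)\le Cm\varphi .$$
Together with (14), this shows that $E|F_t(z)-R_t|^r\le(CB\varphi)^r$ uniformly in $t$. Minkowski's inequality now gives $E|\Gamma-\Psi[f]|\le CB\varphi$.

*Step 2: cost.* We have $\sigma_\lambda\le C\varphi\sqrt{m/\ell_\lambda}$, and $a_\lambda\le Cm\varphi\ell_\lambda^\beta$ when $\ell_\lambda\le1$. Since $\beta\ge1$,
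$$\begin{aligned}\sigma_\lambda^2/\delta_\lambda^2&\le CB^{-2}m\,\ell_\lambda^{-3/4}k_\lambda^{-8/5},&&\ell_\lambda>1,\\(a_\lambda\sigma_\lambda/\delta_\lambda^2)^{2/3}&\le CB^{-4/3}m\,\ell_\lambda^{1/6}k_\lambda^{-16/15},&&\ell_\lambda\le1 .\end{aligned}\tag{15}$$
The right sides are summable over positions and levels. The total cost is thus at most $\kappa=CB^{-4/3}m$.

For $\lambda\in S_t$ the relevant left side of (15) exceeds 1, so $k_\lambda\le Cm$ and $\ell_\lambda\le Cm^2$. Hence $S_t$ and $S_{t'}$ are disjoint when $|t-t'|>Cm^3h$, and we may take $\varpi=n^{-1/(4\beta+2)}$.

Fix $B$ so large that $\tau\le n^{-c}$ for some $c>0$. Lemma 5, applied conditionally on $X'$ with $A=2m^2\varphi$, gives $E|\widehat\Phi_n-\Gamma|=o(\varphi)$. With Step 1, this proves the theorem. $\square$

## 6. Proof of Theorem 3

For $r\ne2$ we have no analogue of Lemma 3 for the nearest point in $L_r$. Instead we cut $[0,1]$ at random places near which that point has many knots. This changes the distance very little. On each resulting block, the distance can be approximated from a few sampled values of the signal, and these values are supplied by substitutes.

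### 6.1. Reductions

Set
$$s=\min(r,2),\quad K=\lceil m^{1/20}\rceil,\quad U=K^{1/(rs)},\quad\eta=UK^{-1/r}=U^{1-s},\quad M=UK^{5/r}.\tag{16}$$
In this section $h=1/N$ is chosen so that $Lh^\beta\asymp\eta\sigma$, where $\sigma^2=2/(nh)$. Then
$$\eta\sigma\asymp\mathcal R(n)\eta^{2\beta/(2\beta+1)}\le\mathcal R(n)m^{-(s-1)/(60r)}.$$

Let $f_\theta=\sum\theta_\lambda\phi_\lambda$ be the projection of $f$ onto the piecewise polynomials of degree $<d$ on $N$ equal cells. The $\phi_\lambda$ now form an orthogonal basis of this space; each is supported on one cell and has $\|\phi_\lambda\|_2^2=h$. We have $\|f-f_\theta\|_\infty\le CLh^\beta$, and $X',X''$ provide independent $Y'_\lambda,Y''_\lambda\sim N(\theta_\lambda,\sigma^2)$.

Write $\Phi$ for the $L_r$-distance to $\mathcal C$. It suffices to estimate $\Phi[f_\theta]$ with risk $C\eta\sigma$, uniformly in $\theta$. By homogeneity we take $\sigma=1$. Let $\widehat f=\sum Y'_\lambda\phi_\lambda$, and let $\widehat g$ be its $L_r$-nearest point in $\mathcal C$. At each point, $f_\theta-\widehat f$ is a centered Gaussian variable of bounded variance.

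Suppose first that $\Phi[\widehat f]>U$. Let $w$ be the norming functional of $\widehat f-\widehat g$, so that $\|w\|_{r'}=1$. By optimality, $\langle w,\cdot\rangle$ is nonpositive on $\mathcal C$ and vanishes at $\widehat g$. The uniform smoothness of $L_r$ [11, Section 1.e] states that
$$\|x+y\|_r+\|x-y\|_r\le2\|x\|_r+C\|x\|_r^{1-s}\|y\|_r^s.$$
Apply this with $x=\widehat f-\widehat g$ and $y=f_\theta-\widehat f$, and use $\|x-y\|_r\ge\langle w,x-y\rangle$. We get
$$0\le\Phi[f_\theta]-\langle w,f_\theta\rangle\le C\eta\|f_\theta-\widehat f\|_r^s .$$
In this case our estimate is $\sum Y''_\lambda\langle w,\phi_\lambda\rangle$. Given $X'$, it has mean $\langle w,f_\theta\rangle$. Its variance is at most $C\sum_{\rm cells}(\int_{\rm cell}|w|)^2\le Ch^{1/r}$. This case therefore contributes at most $C\eta$ to the risk.

From now on we condition on $X'$ and assume $\Phi[\widehat f]\le U$. Let $u$ be $f_\theta-\widehat f$ truncated to $[-U,U]$, and put $\bar f=\widehat f+u$. Since $|\bar f-f_\theta|\le|f_\theta-\widehat f|^2/U$, replacing $f_\theta$ by $\bar f$ adds at most $C/U\le C\eta$ to the unconditional risk. The nearest point $\bar g\in\mathcal C$ to $\bar f$ satisfies
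$$\|\bar f-\bar g\|_r\le2U,\qquad\|\bar g-\widehat g\|_r\le4U .$$

### 6.2. Cutting near knots

Let $\mathcal G$ be a finite family of intervals with disjoint interiors, called *gaps*. Their midpoints cut $[0,1]$ into *blocks*. Let $\mathcal C(\mathcal G)$ consist of the functions which agree on each block with some element of $\mathcal C$. Let $\Phi^{\mathcal G}$ be the $L_r$-distance to $\mathcal C(\mathcal G)$.

**LEMMA 6.** *Let $g$ be the $L_r$-nearest point in $\mathcal C$ to a bounded function $v$. If every gap contains at least $q$ knots of $g$, then*
$$0\le\Phi[v]^r-\Phi^{\mathcal G}[v]^r\le C\int_{\bigcup\mathcal G}|v-g|^r .$$

**PROOF.** The left inequality is clear. Put
$$w=|v-g|^{r-1}\operatorname{sign}(v-g),\qquad\psi(x)=\int_x^1w(t)\frac{(t-x)^{q-1}}{(q-1)!}\,dt,$$
so that $w=(-1)^q\psi^{(q)}$. By optimality, $w$ is orthogonal to the polynomials of degree $<q$, while $\psi\ge0$ on the grid and $\psi=0$ at the knots of $g$. In particular, $\psi,\dots,\psi^{(q-1)}$ vanish at 0 and at 1. By Rolle's theorem, each of these functions also has a zero in every gap $I$. Hence
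$$\|\psi^{(j)}\|_{L_{r'}(I)}\le|I|^{q-j}\|w\|_{L_{r'}(I)},\qquad0\le j\le q .$$

Choose a smooth $\chi\ge0$ which equals 1 outside the gaps and 0 near their midpoints, with $|\chi^{(j)}|\le C|I|^{-j}$ on each gap $I$ for $j\le q$. Put $\widetilde w=(-1)^q(\chi\psi)^{(q)}$. Then $\widetilde w=w$ outside the gaps, and $\|\widetilde w\|_{L_{r'}(I)}\le C\|w\|_{L_{r'}(I)}$ on each gap.

Integration by parts on a block leaves no boundary terms. It shows that $\langle\widetilde w,\widetilde g\rangle\le0=\langle\widetilde w,g\rangle$ for all $\widetilde g\in\mathcal C(\mathcal G)$. By Young's inequality,
$$\int|v-\widetilde g|^r\ge\int\big(r\widetilde w(v-g)-(r-1)|\widetilde w|^{r'}\big).$$
Outside the gaps, the last integrand equals $|v-g|^r$. Its integral over a gap $I$ is at least $-C\int_I|v-g|^r$. $\square$

### 6.3. Choice of the gaps

For an interval $I$, consider the $L_r(I)$-distance from $\widehat g$ to the piecewise polynomials of degree $<q$ with at most $q$ pieces. Let $e(I)$ be this distance divided by $|I|^{1/r}$. Rescaling $I$ to $[0,1]$ shows that $e(I)$ is continuous in the endpoints. Call $I$ *tame* if $e(I)\le M$, and *rich* if $e(I)\ge M$.

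The following round is applied to an interval $G$, starting with $G=[0,1]$.

1. Take the leftmost longest tame subinterval of $G$, called the *seed*, and let $\ell$ be its length. The seed is the first piece of a *core*.

2. Let $x$ be the right end of the core. Find the shortest rich interval $[x,x']\subset G$ of length at least $\ell/K^2$. If there is none, add the part of $G$ to the right of $x$ to the core as one piece, and stop. Otherwise toss a coin. With probability $1/K$, declare $[x,x']$ a gap and stop. With the remaining probability, add it to the core as a piece and repeat this step.

3. Do the same on the left. Then start a new round in each of the at most two uncovered intervals of $G$.

A seed other than $G$ itself has $e=M$, so it contains a knot of $\widehat g$ in its interior. The procedure therefore ends after finitely many rounds. Let $\mathcal G$ be the resulting family of gaps. Each block consists of at most one core and at most two half-gaps.

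Call a piece *short* if its length is at most $\ell/K^2$. By continuity of $e$, every other piece is tame, and so has length at most $\ell$. A gap adjacent to a core was created either in the round of that core or in an enclosing round, whose seed was at least as long. Its length is therefore at least $\ell/K^2$.

For each point, at most one coin is tossed for an interval containing it in its interior. So, for every $v$ not depending on the coins,
$$E\int_{\bigcup\mathcal G}|v|^r\le\|v\|_r^r/K.\tag{17}$$

Given the earlier rounds, the number $\nu$ of pieces in a core is stochastically dominated by one plus the sum of two geometric variables of mean $K$. Call the core *oversized* if $\nu>K^2$. In one round, the short pieces have conditional expected length at most $\ell K^{-2}E\nu\le C\ell/K$. An oversized core contributes at most $\ell E[\nu1_{\nu>K^2}]\le C\ell/K$. The seed lengths add up to at most 1, so
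$$E\big|\text{union of the gaps, short pieces and oversized cores}\big|\le C/K.\tag{18}$$

**LEMMA 7.** *We have $E|\Phi[\bar f]-\Phi^{\mathcal G}[\bar f]|\le C\eta$.*

**PROOF.** Every gap is rich, so it contains at least $q$ knots of $\widehat g$. Call a gap $I$ *good* if $\int_I|\bar g-\widehat g|^r<M^r|I|$, and *bad* otherwise. By the definition of richness, a good gap also contains at least $q$ knots of $\bar g$. Let $\mathcal G_0$ be the family of good gaps.

The bad gaps have total length at most $(4U/M)^r=4^rK^{-5}$. A core which is adjacent to a gap $I$ and is not oversized has length at most $K^2\ell\le K^4|I|$. Let $\Omega$ be the union of the blocks having an endpoint in a bad gap. With (18), these bounds give $E|\Omega|\le C/K$.

Let $f_1=\widehat f$ on $\Omega$ and $f_1=\bar f$ elsewhere, so that $\|f_1-\bar f\|_r\le U|\Omega|^{1/r}$. The set $\Omega$ is a union of blocks for both $\mathcal G$ and $\mathcal G_0$, and outside it the two families have the same blocks. Hence
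$$\Phi^{\mathcal G_0}[f_1]^r-\Phi^{\mathcal G}[f_1]^r=\Phi^{\mathcal G_0}[\widehat f]^r-\Phi^{\mathcal G}[\widehat f]^r\le\Phi[\widehat f]^r-\Phi^{\mathcal G}[\widehat f]^r .$$

Now pass from $\Phi[\bar f]$ to $\Phi^{\mathcal G}[\bar f]$ through $\Phi^{\mathcal G_0}[\bar f]$, $\Phi^{\mathcal G_0}[f_1]$ and $\Phi^{\mathcal G}[f_1]$. Apply Lemma 6 to $(\bar f,\mathcal G_0)$ and to $(\widehat f,\mathcal G)$, and use $a-b\le(a^r-b^r)^{1/r}$ for $a\ge b\ge0$. This gives
$$0\le\Phi[\bar f]-\Phi^{\mathcal G}[\bar f]\le C\|\bar f-\bar g\|_{L_r(\bigcup\mathcal G)}+C\|\widehat f-\widehat g\|_{L_r(\bigcup\mathcal G)}+2U|\Omega|^{1/r}.$$
By (17), the right side has expectation at most $CUK^{-1/r}=C\eta$. $\square$

### 6.4. Reduction to one-dimensional distributions

Let $\mathcal E$ be the union of the pieces which are not short and lie in cores which are not oversized. These pieces are tame. Each can therefore be split into at most $q$ intervals $J$ so that some function $P$, polynomial of degree $<q$ on every $J$, satisfies $\|\widehat g-P\|_{L_r(\mathcal E)}\le2M$. We refine this partition as follows.

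1. Divide each $J$ into $K$ equal parts and discard the first and the last. Divide each remaining part into $K^6$ equal *segments*.

2. Discard the points where $|\widehat f-P|>MK^{1/r}=\eta K^{7/r}$. Divide the rest of each segment according to the value of $\lfloor(\widehat f-P)/\eta\rfloor$. This leaves at most $CK^{16}$ sets in each block.

3. In each block $B$, discard the sets of measure less than $h^{1/2}|B|$.

Call the remaining sets *atoms*, and let $O$ be the complement of their union. The atoms depend only on $X'$ and the coins. Each of the three stages discards measure at most $C/K$; for the second, use Markov's inequality and $\|\widehat f-P\|_{L_r(\mathcal E)}\le3M$. With (18), we get $E|O|\le C/K$. Put $u_0=u1_{O^c}$. By Lemma 7,
$$E\big|\Phi[\bar f]-\Phi^{\mathcal G}[\widehat f+u_0]\big|\le C\eta.\tag{19}$$

**LEMMA 8.** *Let $u_1,u_2$ be bounded by $U$ and vanish on $O$. For an atom $Z$, let $\mathcal W_Z$ be the $r$-Wasserstein distance between the laws of $u_1$ and $u_2$ under the uniform measure on $Z$. Then*
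$$\big|\Phi^{\mathcal G}[\widehat f+u_1]-\Phi^{\mathcal G}[\widehat f+u_2]\big|\le\mathcal W+C\eta,\qquad\mathcal W=\Big(\sum_Z|Z|\,\mathcal W_Z^r\Big)^{1/r}.$$

**PROOF.** Let $g$ be the nearest point in $\mathcal C(\mathcal G)$ to $\widehat f+u_1$. Comparison with $\widehat g$ gives $\|\widehat f-g\|_r\le3U$, so $\|g-P\|_{L_r(\mathcal E)}\le6M$.

Each part $J'$ retained in stage 1 is the middle third of an interval $3J'\subset J$, where Lemma 2 applies to $g-P$. Replace $g-P$ by its mean on each segment of $J'$. The integral of the $r$th power of the error is at most
$$|J'|K^{-6}\big(\text{variation of }g-P\text{ on }J'\big)^r\le CK^{-6}\int_{3J'}|g-P|^r .$$
The total $L_r$-error is thus at most $CMK^{-6/r}=C\eta$. In addition, $\widehat f-P$ oscillates by at most $\eta$ on each atom. So there is a function $v$, constant on each atom and equal to $\widehat f-g$ on $O$, with $\|\widehat f-g-v\|_r\le C\eta$.

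Optimal couplings on the atoms and Minkowski's inequality give $\|v+u_2\|_r\le\|v+u_1\|_r+\mathcal W$. Hence
$$\Phi^{\mathcal G}[\widehat f+u_2]\le\|\widehat f+u_2-g\|_r\le\Phi^{\mathcal G}[\widehat f+u_1]+\mathcal W+C\eta .$$
Interchanging $u_1$ and $u_2$ completes the proof. $\square$

### 6.5. The estimate

Condition on the coins as well as on $X'$. Divide each atom $Z$ into $K^2$ sets $Z_j$ of equal measure, and draw $K^2$ independent uniform points $t_{Z,j}\in Z$. For a coefficient vector $z$, write $f_z=\sum z_\lambda\phi_\lambda$. Let $u_z$ vanish on $O$ and equal, on $Z_j$, the number $f_z(t_{Z,j})-\widehat f(t_{Z,j})$ truncated to $[-U,U]$.

Let $\omega$ consist of these points together with an independent block $B$, chosen with probability $|B|$. Let $S_\omega$ index the coefficients of the cells containing the points drawn in $B$, and put
$$F_\omega(z)=|B|^{-1/r}\inf_{g\in\mathcal C}\|\widehat f+u_z-g\|_{L_r(B)}.$$
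This function depends only on the coordinates in $S_\omega$, and its oscillation is at most $2U$. Our estimate is (8), with the substitute of accuracy $\eta$ from Lemma 4(a) for every coefficient.

*The random error.* We have $|S_\omega|\le CK^{18}$, so the total cost is at most
$$CK^{18}\eta^{-2}\le CK^{19}=o(\ln n).$$
A given cell $I$ contains a point drawn in the chosen block with probability at most
$$\sum_B|B|\sum_{Z\subset B}K^2\frac{|Z\cap I|}{|Z|}\le K^2h^{1/2}.$$
We may therefore take $\varpi=CK^{20}h^{1/2}\le n^{-c}$. Lemma 5 gives $E|\widehat\Gamma-\Gamma|=o(\eta)$.

*The bias.* Let $z$ be independent of the points, with independent coordinates distributed according to the mean measures of the substitutes. Summation over the blocks gives
$$\Gamma^r=E\,\Phi^{\mathcal G}[\widehat f+u_z]^r,$$
where the expectation is over $z$ and the points. By (5), $E\|u_z-u_\theta\|_r^r\le C\eta^r$.

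On each atom, the law of $u_\theta$ is the empirical law of $K^2$ independent values of $u_0$. The 1-Wasserstein distance between these two laws is the $L_1$-distance between their distribution functions. Its expectation is at most $2U/K$. Both laws are supported on $[-U,U]$, so
$$E\mathcal W_Z^r\le(2U)^r/K=(2\eta)^r.$$
Lemma 8 and Minkowski's inequality now yield
$$\big|\Gamma-\Phi^{\mathcal G}[\widehat f+u_0]\big|\le C\eta .$$
Combining this with the bound on the random error and with (19), we obtain $E|\widehat\Gamma-\Phi[\bar f]|\le C\eta$. By Section 6.1, this proves Theorem 3. $\square$
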